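\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{No Envy of Lower Capacity Agents under Clarke-Pivot Payments:\\
A Short Proof for Capacitated Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a capacitated allocation game, valuations are additive and each agent can take only a bounded number of items. Cohen, Feldman, Fiat, Kaplan and Olonetsky proved in 2010 that in these games, under VCG with Clarke-pivot payments, no agent envies an agent whose capacity is at most her own. Their proof analyzes the paths and cycles of a flow between two optimal assignments.

We give an elementary proof of about a page. We choose a single set of items, by counting alone, and let the two assignments trade places on it. The total value is conserved, and the theorem follows. The proof covers multiple copies of items, arbitrary ties, and both integral and fractional assignments.
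\end{abstract}

\section{Introduction}

Suppose that items are to be divided among agents with additive, nonnegative valuations, and that agent $i$ can take at most $U_i$ of them. A mechanism chooses an assignment and charges payments. It is \emph{truthful} if misreporting never helps an agent, and \emph{envy free} if each agent likes her own bundle and payment at least as much as anyone else's.

VCG with Clarke-pivot payments maximizes the social welfare and charges each agent the loss that her presence causes to the others. It is always truthful (see \cite{Nisan}), but it need not be envy free. With unlimited capacities it amounts to a separate second price auction for each item, and there is no envy. For unit capacities, Leonard \cite{Leonard} ruled out envy by means of LP duality.

Cohen, Feldman, Fiat, Kaplan and Olonetsky \cite[Theorem 3.1]{CFFKO} treated general capacities (see also \cite{CFFKOrev,CFFKOwine}). They showed that agent $i$ does not envy agent $i'$ whenever $U_i\ge U_{i'}$, so that equal capacities give an envy free mechanism. Some condition on the capacities is needed: Feldman and Lai \cite{FL} showed that with heterogeneous capacities there is in general no mechanism that is welfare maximizing, truthful and envy free.

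The only earlier proof of the theorem that we know is the one in \cite{CFFKO}, which is retained in the revised version \cite{CFFKOrev}. It views the difference between an optimal assignment and an optimal assignment without agent $i$ as a flow, and decomposes this flow. It then adjusts the second optimum to remove certain paths and cycles of value zero, proves that the flow is acyclic, and proves that it has only one source. Finally, it builds a new assignment in three stages and estimates its value path by path.

Our proof needs none of these steps. The idea is to build \emph{two} new assignments out of the two optima. The sum of their values is then known exactly, and optimality is invoked only in the last line. We proceed as follows:
\begin{enumerate}
\item For integral assignments, we derive the theorem from one counting lemma in which valuations do not appear. (See Section~\ref{sec:clarke}.)
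\item For fractional assignments, with real capacities and supplies, we use the same proof with length in place of cardinality. (See Section~\ref{sec:frac}.)
\end{enumerate}

From \cite{CFFKO} we take the restatement of the theorem as inequality~(\ref{eq:goal}) below, which is an instance of a criterion of P\'apai \cite{Papai}, and the plan of proving it by combining the two optima. Inequalities between optimal assignment values go back to Shapley \cite{Shapley}. Exchanging two matchings along alternating paths is a classical device, and the set on which we swap plays the role of a union of such paths. The swap is also close in spirit to the multiple exchange property, introduced for valuations by Gul and Stacchetti \cite{GS} and proved for all gross substitutes valuations by Murota \cite{Murota}. None of these results is assumed here.

\section{Preliminaries}\label{sec:def}

A \emph{capacitated allocation game} consists of agents $1,\dots,m$ and items $1,\dots,n$. Agent $i$ has capacity $U_i\ge0$, item $j$ has supply $Q_j\ge 0$, and a unit of item $j$ is worth $v_i(j)\ge0$ to agent $i$. An \emph{assignment} gives each agent a nonnegative amount of each item, so that agent $i$ gets at most $U_i$ in total and at most $Q_j$ of item $j$ is handed out. As in the matrix formulation of \cite{CFFKO}, an agent may get several units of one item. In the \emph{integral} game all capacities, supplies and amounts are integers. In the \emph{fractional} game they are real numbers.

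In the integral game we regard the $\sum_j Q_j$ units as distinct objects. An assignment is then a sequence $A=(A_1,\dots,A_m)$ of disjoint sets of units with $|A_i|\le U_i$. We write $v_i(S)$ for the total worth of a set $S$ to agent $i$, and $v(A)=\sum_i v_i(A_i)$ for the \emph{value} of $A$. Section~\ref{sec:frac} extends this notation to the fractional game.

\smallskip\noindent
{\bf Clarke-pivot payments:} Let $W$ be the largest value of an assignment, and let $W^{-i}$ be the largest value of an assignment that gives nothing to agent $i$. The mechanism picks any assignment $M$ with $v(M)=W$ and charges agent $i$
\begin{equation}\label{eq:pay}
p_i=W^{-i}-W+v_i(M_i).
\end{equation}

\noindent
{\bf Envy:} Let $U_i\ge U_{i'}$, so that agent $i$ has room for all of $M_{i'}$. She \emph{does not envy} agent $i'$ if
\begin{equation}\label{eq:envy}
v_i(M_i)-p_i\ \ge\ v_i(M_{i'})-p_{i'}.
\end{equation}

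\section{Envy under Clarke-pivot payments}\label{sec:clarke}

This section proves the following theorem for the integral game.

\begin{theorem}[Cohen et al.\ \cite{CFFKO}]\label{thm:main}
In an integral or fractional capacitated allocation game, let $M$ be any optimal assignment and let the payments be given by (\ref{eq:pay}). Then agent $i$ does not envy any agent $i'$ with $U_{i'}\le U_i$.
\end{theorem}

Number the two agents $1$ and $2$, so that $U_1\ge U_2$. Substituting (\ref{eq:pay}) into (\ref{eq:envy}), we see that we must prove
\begin{equation}\label{eq:goal}
W^{-2}\ \ge\ W^{-1}+v_1(M_2)-v_2(M_2).
\end{equation}
Let $N$ be any optimal assignment without agent $1$, so that $\sum_{k\ne1}v_k(N_k)=W^{-1}$. We first pad both assignments.

\begin{observation}\label{obs:pad}
After adding worthless units and one more agent, we may assume that $M$ and $N$ are both partitions of the set of all units, with $|M_k|=|N_k|=U_k$ for every agent $k$.
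\end{observation}

Indeed, add $\sum_i U_i$ dummy units, worth zero to everyone, and a dummy agent of capacity $\sum_j Q_j$ who values everything at zero. (Both sums refer to the original game.) In each of $M$ and $N$, fill every original agent to capacity with dummy units. Exactly $\sum_j Q_j$ units remain, and we give them to the dummy agent. This changes neither $W$, nor any term of (\ref{eq:goal}), nor the worth of any original agent's bundle. The set $N_1$ now consists of dummy units, and the dummy agent is one of the agents $k\ge3$.

Next we choose the set on which $M$ and $N$ will trade places.

\begin{lemma}\label{lem:Z}
There is a set $Z$ of units that contains $N_2$, is disjoint from $N_1$, and satisfies $|Z\cap N_k|=|Z\cap M_k|$ for all $k\ge3$.
\end{lemma}

\begin{proof}
Take a largest set $Z$ that contains $N_2$, is disjoint from $N_1$, and satisfies
\begin{equation}\label{eq:weak}
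|Z\cap N_k|\le|Z\cap M_k|\qquad\text{for all }k\ge3.
\end{equation}
Such sets exist, since $N_2$ is one. Suppose that the inequality is strict for some $k$. Then $|Z\cap N_k|<|M_k|=|N_k|$, so $N_k$ has a unit outside $Z$. Add this unit to $Z$. In (\ref{eq:weak}) the left side for $k$ grows by one, the other left sides stay the same, and no right side decreases. So the larger set also qualifies, a contradiction.
\end{proof}

Let $B=M_1\cup M_2$. We define $D$ and $E$ by the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & \text{agent }1 & \text{agent }2 & \text{agent }k\ge3\\ \hline
D & B\cap Z & \emptyset & (M_k\cap Z)\cup(N_k\setminus Z)\\
E & B\setminus Z & N_2 & (N_k\cap Z)\cup(M_k\setminus Z)
\end{array}
\]

\begin{lemma}\label{lem:legal}
Both $D$ and $E$ are assignments.
\end{lemma}

\begin{proof}
The bundles of $D$ are disjoint, because they are cut from $M$ inside $Z$ and from $N$ outside $Z$. The bundles of $E$ are disjoint for the same reason, with $M$ and $N$ interchanged.

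By Lemma~\ref{lem:Z}, each agent $k\ge3$ has exactly $U_k$ units in both $D$ and $E$. Counting $Z$ along each of the two partitions gives
\[
|B\cap Z|\;=\;|Z|-\sum_{k\ge3}|Z\cap M_k|\;=\;|Z|-\sum_{k\ge3}|Z\cap N_k|\;=\;|N_2|\;=\;U_2.
\]
Hence $|D_1|=U_2\le U_1$, $|E_1|=|B|-U_2=U_1$, and $|E_2|=U_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (integral game)]
Read the table column by column. Over $D$ and $E$ together, agent $1$ receives value $v_1(M_1)+v_1(M_2)$, agent $2$ receives $v_2(N_2)$, and each agent $k\ge3$ receives $v_k(M_k)+v_k(N_k)$. Therefore
\begin{equation}\label{eq:identity}
v(D)+v(E)\;=\;W+W^{-1}+v_1(M_2)-v_2(M_2).
\end{equation}
Now $v(E)\le W$, and $v(D)\le W^{-2}$ because $D$ gives nothing to agent $2$. This proves (\ref{eq:goal}).
\end{proof}

\begin{corollary}[\cite{CFFKO}]
In a capacitated allocation game where all agents have the same capacity, VCG with Clarke-pivot payments is envy free.
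\end{corollary}

\section{Fractional assignments, real capacities}\label{sec:frac}

We now prove Theorem~\ref{thm:main} for the fractional game. Represent the items by disjoint half-open intervals $I_j$ of lengths $Q_j$. By a set we mean a finite union of half-open subintervals. Let $|S|$ be the length of $S$, and put $v_i(S)=\sum_j v_i(j)\,|S\cap I_j|$. Every fractional assignment can be realized by disjoint sets $A_i$ with $|A_i|\le U_i$, and any such sets define a fractional assignment of the same value.

With this notation Section~\ref{sec:clarke} applies unchanged, apart from two points in the proof of Lemma~\ref{lem:Z}.
\begin{itemize}
\item \emph{A largest $Z$ exists.} For a set $Z$ that contains $N_2$ and avoids $N_1$, the lengths $|Z\cap M_k\cap N_\ell|$ with $\ell\ge3$ can be prescribed independently in $[0,|M_k\cap N_\ell|]$. Both $|Z|$ and the two sides of (\ref{eq:weak}) are affine functions of these finitely many numbers. So we are maximizing an affine function over a nonempty compact polytope.
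\item \emph{A strict inequality lets $Z$ grow.} Suppose that $\delta=|Z\cap M_k|-|Z\cap N_k|>0$ for some $k\ge 3$. Then $|N_k\setminus Z|=U_k-|Z\cap N_k|\ge\delta$. In place of one unit, add to $Z$ a subset of $N_k\setminus Z$ of length $\delta$. This preserves (\ref{eq:weak}) as before.
\end{itemize}
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion and open problems}

The theorem of Cohen et al.\ comes down to the identity (\ref{eq:identity}). The hypothesis $U_1\ge U_2$ is used just once: the swap hands agent $1$ exactly $U_2$ units in $D$, and she must have room for them.

The proof suggests two questions that we have not pursued.
\begin{enumerate}
\item The bundles $M_2$ and $N_2$ are evaluated by agent $2$ only as a whole, so her valuation is the one whose additivity is never used. How far can additivity be relaxed for the other agents?
\item When $U_1<U_2$, the only capacity that $D$ violates is that of agent $1$. Can one repair $D$ so as to obtain a tight bound on her envy of agent $2$?
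\end{enumerate}

\end{document}
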